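# Feature-Based Control and Learning for POMDP Without Belief Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a discounted partially observable Markov decision problem (POMDP) whose $n$ unobservable states are aggregated into $K$ feature states. Our only assumption is that the optimal cost varies by at most $\epsilon$ among beliefs that induce the same distribution over the features. The features need not be Markov, and they need not predict costs or observations. When the features partition the states, we show that a finite-state controller of size independent of $n$ comes arbitrarily close to a loss of at most $\epsilon/(1-\alpha)$, where $\alpha$ is the discount factor. Our main result is that a near-optimal controller can be learned without a model, from a number of trajectories that is polynomial in $K$ and $1/(1-\alpha)$ and does not depend on $n$. For fixed control and observation spaces, its loss is of order $\sqrt K\,\epsilon/(1-\alpha)$. We prove that no method with polynomial sample size improves on this by more than logarithmic factors. For overlapping features, the loss attainable with polynomial sample size is of order $\sqrt\epsilon$, and this exponent is also optimal.

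## 1 Introduction

Our setting is a POMDP with state space $X=\{1,\dots,n\}$, finite control and observation spaces $U$ and $Z$, and discount factor $\alpha\in(0,1)$. Control $u$ moves the state from $i$ to $j$ with probability $p_{ij}(u)$, at a cost $g(i,u,j)\in[0,1]$. The controller then sees $z$ with probability $p(z\,|\,j,u)$. We write $H=1/(1-\alpha)$ for the effective horizon.

A policy $\pi$ selects controls, possibly at random, from the past controls and observations. Let $B$ be the set of beliefs, i.e., distributions over $X$, and let $J_\pi(b)$ be the expected discounted cost of $\pi$ from the initial belief $b$. The optimal cost function $J^*$ is the unique bounded fixed point of the operator

$$(TJ)(b)=\min_{u\in U}\Big[\hat g(b,u)+\alpha\sum_{z\in Z}\hat p(z\,|\,b,u)\,J\big(F(b,u,z)\big)\Big].$$

Here $\hat g$ is the expected stage cost, $\hat p$ is the distribution of the next observation, and $F$ is the Bayes belief estimator. We call $J_\pi(b)-J^*(b)$ the *loss* of $\pi$ at $b$.

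For problems with large $n$, Li, Hammar, and Bertsekas [LHB25] proposed aggregating the unobservable states into a set $\mathcal F$ of $K$ feature states. Let $Q$ be the set of distributions over $\mathcal F$. Each state $i$ has a vector $\phi_i=(\phi_{ix})\in Q$ of aggregation probabilities, and each set $I_x=\{i\mid\phi_{ix}=1\}$ is nonempty. We call the features *hard* if the sets $I_x$ cover $X$, and *soft* otherwise. A belief $b$ induces the feature belief $\Phi(b)=\sum_i b(i)\phi_i$.

The scheme of [LHB25] discretizes $Q$ and approximates $J^*$ to within $H\epsilon$, where $\epsilon$ is the largest variation of $J^*$ over the footprint set of a grid point; see also [TVR96, LB25]. Two beliefs with the same feature belief always share a footprint set. Hence, for every discretization, their scalar $\epsilon$ satisfies

$$|J^*(b)-J^*(b')|\le\epsilon\qquad\text{whenever }\Phi(b)=\Phi(b').\tag{1}$$

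We say that the features are *$\epsilon$-sufficient* if Eq. (1) holds. This is our standing assumption, and we may take $\epsilon\le H$.

The bound of [LHB25] concerns the cost approximation. The associated lookahead policy still needs the $n$-dimensional belief at every stage, and its standard loss bound is $2\alpha H^2\epsilon$. In the largest experiment of [LHB25], where $n\ge10^{47}$, the belief is replaced by a particle approximation that the analysis does not cover. We ask whether Eq. (1) alone removes the dependence on $n$, both from running a good policy and from finding one.

There is reason for doubt. The feature belief cannot in general be updated recursively, and Eq. (1) says nothing about which control is optimal. Earlier guarantees that avoid $n$ rest on other assumptions, or have exponential cost.

- **Compressed models.** Value-directed compression [PB02] and approximate information states [SSSM22] require the compressed state to predict the cost and its own evolution under every control. The recent controllers of [KES26] quantize the full belief, and their main upper bound assumes a stability condition on the filter.
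- **Least favorable beliefs.** Horák et al. [HBKK19] let an opponent choose the belief that is consistent with given linear statistics. They prove that this gives a one-sided bound on the value, and study the gap experimentally. This is the closest antecedent of our Section 2.
- **Simulation.** Trajectory trees [KMN99] have size independent of $n$, but exponential in the horizon.
- **Learning.** Learning from observations alone is exponentially hard [KAL16]. Lee et al. [LADZ23] obtain polynomial sample size when the state is revealed in hindsight; see also [CLOZ24]. Their bounds grow with $n$, or require model classes that contain the true dynamics together with a rank condition. This is the closest antecedent of our Section 3.
- **Observed states.** Dong, Van Roy, and Zhou [DVZ19] learn with aggregated states when the aggregate state is observed and nearly determines all optimal Q-factors.

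Up to an arbitrarily small additive term in the loss, we prove the following.

(i) There is a finite-state controller, of size independent of $n$, with loss at most $H\epsilon$ for hard features and $2H\epsilon$ for soft features (Prop. 3). It uses no belief estimator.

(ii) Suppose that the model is unknown, and that the features and cost of the last transition of each training trajectory are revealed in hindsight. Then polynomially many trajectories, independently of $n$, yield a loss of at most $5\sqrt{K|U||Z|}\,H\epsilon$ for hard features, and of order $\sqrt\epsilon$ for soft features (Prop. 5). The bounds in (i) are attained with a number of trajectories that is exponential in $K$ only (Prop. 7).

(iii) With polynomial sample size, the factor $\sqrt K\,H$ is optimal up to logarithms, and the exponent of $\sqrt\epsilon$ is optimal (Prop. 8).

To our knowledge, (ii) is the first polynomial sample bound for POMDP whose only structural assumption is on the optimal cost function. The next example shows that Eq. (1) does not give a small model.

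**Example 1.1.** Take a POMDP with state space $\mathcal F$ that has an absorbing failure state with cost 1 per stage. Enlarge the state to $(x,w)$, where $w$ ranges over a large finite set and has arbitrary dynamics. For each control, add variants that act like it, except that they cause failure, at cost 1, with a probability that depends arbitrarily on $(x,w)$. Couple any policy with its counterpart in the small POMDP until the first such failure. This shows that the variants never help, so Eq. (1) holds with $\epsilon=0$. Yet under the variants, the feature process can have arbitrarily long memory, and a learner is not told which controls are variants.

Section 2 constructs the controllers, Section 3 shows how to learn them, and Section 4 proves the lower bounds. We will use the minimax theorem in the following form [Sio58]. If a continuous function on a product of two compact convex Euclidean sets is convex in the first argument and linear in the second, then minimization over the first and maximization over the second may be interchanged.

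## 2 Feature-Based Controllers for POMDP

### 2.1 Controllers and Their Cost

The memory of our controllers is a vector $r\in\Re^K$. Its component $r(x)$ is interpreted as a promised bound on the future cost if the current feature state is $x$. For an integer $\rho\ge1$, let

$$\Delta=2H/\rho,\qquad \mathcal R=\{0,\Delta,\dots,2H\}^K .$$

A *rule* $\sigma$ over a nonempty set $\mathcal N\subset\mathcal R$ applies control $u$ with probability $\sigma(u)$. After seeing $z$, it moves to $r'\in\mathcal N$ with probability $\sigma(r'|u,z)$. The stage cost plus the discounted next promise has expected value

$$V_\sigma(i)=\sum_{u}\sigma(u)\sum_j p_{ij}(u)\Big[g(i,u,j)+\alpha\sum_{z,r'}p(z\,|\,j,u)\,\sigma(r'|u,z)\,\phi_j\cdot r'\Big],\tag{2}$$

which lies in $[0,2H]$. In the variables $\sigma(u)$ and $\sigma(u)\sigma(r'|u,z)$, the rules form a polytope and $V_\sigma$ is linear. Define $W_{\mathcal N}(b)=\min_{r\in\mathcal N}\Phi(b)\cdot r$. Minimizing separately for each $(u,z)$ gives

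$$\min_{\sigma\text{ over }\mathcal N}\ b\cdot V_\sigma=(TW_{\mathcal N})(b).\tag{3}$$

A *controller* $\pi$ consists of a set $\mathcal N$ of nodes and a rule $\sigma_r$ over $\mathcal N$ for each $r\in\mathcal N$. Given the initial belief $b_0$, it starts at a node attaining $W_{\mathcal N}(b_0)$. It needs only $\Phi(b_0)$ for this, and only its own controls and the observations afterwards.

Let $(r_k,i_k)$ be the node and state at stage $k$. Let $\nu$ be the distribution of $(r_k,i_k)$ when $k$ is drawn independently with probability $(1-\alpha)\alpha^k$. Given $(r_k,i_k)$, the variable $g(i_k,u_k,i_{k+1})+\alpha\phi_{i_{k+1}}\cdot r_{k+1}$ has mean $V_{\sigma_{r_k}}(i_k)$. Multiplying by $\alpha^k$ and summing over $k$, we obtain

$$J_\pi(b_0)=\Phi(b_0)\cdot r_0+H\,E_\nu\big\{V_{\sigma_r}(i)-\phi_i\cdot r\big\}.\tag{4}$$

The derivation uses only the boundedness of the vectors $r_k$.

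### 2.2 Exactly Sufficient Features

The mechanism is easiest to see when $\epsilon=0$. Consider hard features and disaggregation probabilities $d_{xi}$, where $d_{x\cdot}$ is a distribution on $I_x$. Let $D(q)$ be the belief with components $\sum_xq(x)d_{xi}$. Without discretization, the aggregate problem of [LHB25] has the Bellman equation

$$f(q)=\big(T(f\circ\Phi)\big)\big(D(q)\big),\qquad q\in Q.\tag{5}$$

Let $\tilde\mu(q)$ attain the minimum in this equation, and consider the policy

$$q_0=\Phi(b_0),\qquad u_k=\tilde\mu(q_k),\qquad q_{k+1}=\Phi\big(F(D(q_k),u_k,z_{k+1})\big).\tag{6}$$

In general, $q_k$ is not the true conditional distribution of the feature state. Nevertheless, we have the following.

**Proposition 1.** *Let the features be hard and $0$-sufficient, and let $d_{xi}>0$ for all $x$ and $i\in I_x$. Then the policy (6) is optimal for the original POMDP.*

*Proof.* The function $f=J^*\circ D$ satisfies $f\circ\Phi=J^*$, so it solves Eq. (5). This is the Bellman equation of the POMDP with state space $\mathcal F$ in which $i$ is redrawn from $d_{x\cdot}$ at every stage. In that POMDP, let $r_q(x)$ be the cost of (6) from memory $q$ and state $x$, with the memory updated arbitrarily after an observation of probability zero. Then $q'\cdot r_q\ge f(q')$ for all $q'\in Q$, with equality for $q'=q$.

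Let $V_q$ be the function (2) for the rule that applies $\tilde\mu(q)$ and moves to $r_{q^+}$, where $q^+$ is the updated memory. Then $r_q(x)=\sum_id_{xi}V_q(i)$. For every $b$ with $\Phi(b)=q$, we also have

$$b\cdot V_q\ge(TJ^*)(b)=f(q)=q\cdot r_q.$$

Let $b$ place mass $q(x)$ on a minimizer of $V_q$ over $I_x$. Since a minimum is at most an average, it follows that the two are equal whenever $q(x)>0$. The $d_{xi}$ are positive, so $V_q(i)=\phi_i\cdot r_q$ whenever $D(q)(i)>0$. By induction on $k$, we have $D(q_k)(i_k)>0$ almost surely in the original POMDP. Eq. (4) now shows that the cost of (6) is $q_0\cdot r_{q_0}=J^*(b_0)$. ∎

Thus Eq. (1) forces the cost of an optimal rule to be constant on the relevant sets $I_x$, even though the dynamics are not. The rest of the paper makes this observation quantitative.

### 2.3 Error Bound for the Controller

Let $\bar\epsilon=\epsilon$ for hard features and $\bar\epsilon=2\epsilon$ for soft features, and put $e=\bar\epsilon+\Delta$. Fix a state $i_x\in I_x$ for each $x$.

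**Proposition 2.** *There is a nonempty set $A\subset\mathcal R$ such that $J^*\le W_A\le J^*+e$.*

*Proof.* Each policy has a vector of costs, indexed by the initial state. Let $\Gamma\subset[0,H]^n$ be the closed convex hull of these vectors, so that $J^*(b)=\min_{v\in\Gamma}b\cdot v$. Fix $b$ and let $q=\Phi(b)$.

For hard features, define $r_v(x)=\max_{i\in I_x}v(i)$. By the minimax theorem,

$$\min_{v\in\Gamma}q\cdot r_v=\min_{v\in\Gamma}\ \max_{\Phi(b')=q}b'\cdot v=\max_{\Phi(b')=q}J^*(b').$$

For soft features, define $r_v(x)=v(i_x)+\epsilon$. Then $\min_vq\cdot r_v=J^*(b')+\epsilon$, where $b'$ places mass $q(x)$ on $i_x$, so that $\Phi(b')=q$.

In both cases $r_v\in[0,2H]^K$, and by Eq. (1) the minimum lies between $J^*(b)$ and $J^*(b)+\bar\epsilon$. Let $A$ consist of the vectors $r_v$, rounded up to $\mathcal R$. ∎

**Proposition 3.** *For every $r\in A$, there is a rule $\sigma_r^*$ over $A$ whose slack*

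$$t_r(i)=\phi_i\cdot r+\alpha e-V_{\sigma^*_r}(i)$$

*has the following properties.*

*(a) We have $t_r(i)\ge0$ for all $i$.*

*(b) We have $b\cdot t_r\le2e$ for every $b$ such that $\Phi(b)\cdot r=W_A(b)$.*

*The resulting controller has at most $(\rho+1)^K$ nodes, and its loss is at most $H(\bar\epsilon+\Delta)$ at every initial belief.*

*Proof.* Applying $T$ to the inequalities of Prop. 2 gives $J^*\le TW_A\le J^*+\alpha e$. Hence

$$-e\le TW_A-W_A\le\alpha e.$$

By the minimax theorem, Eq. (3), and the inequality $\Phi(b)\cdot r\ge W_A(b)$,

$$\min_\sigma\max_{b\in B}\big[b\cdot V_\sigma-\Phi(b)\cdot r\big]=\max_{b\in B}\big[(TW_A)(b)-\Phi(b)\cdot r\big]\le\alpha e .$$

A minimizing rule satisfies (a). For $b$ as in (b), Eq. (3) gives

$$b\cdot t_r\le W_A(b)+\alpha e-(TW_A)(b)\le2e.$$

Finally, Eq. (4), Prop. 2, and (a) bound the loss by $e+\alpha He=He$. ∎

The linear program that defines $\sigma_r^*$ is of the kind used to improve controller nodes in [PB03]. The next example shows that, for hard features, the bound is sharp up to the factor $\alpha$ among controllers whose size does not depend on $n$, $|U|$, and $|Z|$.

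**Example 2.1.** Let $K=1$, $X=U=Z$, and $\epsilon\le1$. The next state is uniformly distributed and is observed exactly. The stage cost is $\epsilon$ if $u\ne i$ and $0$ otherwise. Then $0\le J^*\le\epsilon$, so Eq. (1) holds. From the uniform belief, a controller with node set $\mathcal N$ has $u_k=i_k$ with probability

$$\sum_{r,i}P(r_k=r,\,i_k=i)\,\sigma_r(i)\le|\mathcal N|/n.$$

Its loss is therefore at least $H\epsilon(1-|\mathcal N|/n)-\epsilon$, which tends to $\alpha H\epsilon$ as $n\to\infty$.

## 3 Learning the Controller by Simulation

We now assume that the model is unknown. We are given $\mathcal F$, $U$, $Z$, $\alpha$, $\Phi(b_0)$, the type of the features, and a scalar $\epsilon$ that satisfies Eq. (1).

Data are obtained in *trials*. A trial starts from $b_0$ and runs a controller for $k$ stages, where $k$ has probability $(1-\alpha)\alpha^k$. It then applies one uniformly random control $u$, which causes a transition from $i$ to $j$ and an observation $z$. At the end, we are told $\phi_i$, $\phi_j$, and $g(i,u,j)$. A trial takes $H$ transitions on average. The states themselves are never seen, and the system cannot be reset to a chosen state.

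### 3.1 Signatures and Self-Generating Sets

Let $m=K+|U|+K|U||Z|$, and let $|\cdot|$ denote the Euclidean norm. We associate with each state $i$ its *signature* $s_i\in\Re^m$, and with each rule $\sigma$ and vector $c\in[0,2H]^K$ a vector $\theta(\sigma,c)\in\Re^m$:

$$s_i=\Big(\phi_i,\ \ \big\{\textstyle\sum_jp_{ij}(u)g(i,u,j)\big\}_{u},\ \ \big\{\textstyle\sum_jp_{ij}(u)p(z\,|\,j,u)\phi_j\big\}_{u,z}\Big),$$

$$\theta(\sigma,c)=\Big(-c,\ \ \{\sigma(u)\}_u,\ \ \big\{\alpha\sigma(u)\textstyle\sum_{r'}\sigma(r'|u,z)\,r'\big\}_{u,z}\Big).$$

Then $\theta(\sigma,c)\neq0$, and

$$\theta(\sigma,c)\cdot s_i=V_\sigma(i)-\phi_i\cdot c,\qquad|\theta(\sigma,c)|\le\Lambda:=2H\sqrt m.\tag{7}$$

From a trial we form a vector $\hat s\in\Re^m$. Its first block is $\phi_i$, its entry $u$ is $|U|\,g(i,u,j)$, its block $(u,z)$ is $|U|\,\phi_j$, and its other entries are zero. The node $r$ and the state $i$ before the last transition have distribution $\nu$, and

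$$E\{\hat s\mid r,i\}=s_i,\qquad|\hat s|\le S:=2|U|.$$

In particular, $|s_i|\le S$.

Our methods impose a test on pairs $(r,\sigma)$. Following [APS90], we call $\mathcal N\subset\mathcal R$ *self-generating* if every $r\in\mathcal N$ passes the test with some rule over $\mathcal N$. The largest such set is found by starting from $\mathcal R$ and repeatedly deleting a node that has no passing rule over the remaining nodes. Indeed, no node of a self-generating set is ever deleted. For our tests, this takes at most $|\mathcal R|^2$ convex feasibility problems, whose size does not depend on $n$.

### 3.2 A Margin Property

There are exponentially many nodes, and the distribution of the state given its feature differs from node to node. We therefore cannot check each rule separately. We will instead learn a rough description of the signatures, and require each rule to keep its promise with a large safety factor $\kappa$. The next result shows that such rules exist. Define the seminorms

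$$|\theta|_x=\max_{i:\ \phi_{ix}>0}|\theta\cdot s_i|,\qquad x\in\mathcal F.$$

**Proposition 4.** *Let $\kappa\ge1$. For hard features, put $\eta=\kappa e$. For soft features, assume $\kappa Ke\le2H$ and put $\eta=6\sqrt{\kappa KHe}$. Then for every $r\in A$, there are a rule $\sigma$ over $A$ and a vector $c\in[0,2H]^K$ such that*

$$c(x)+\kappa\,|\theta(\sigma,c)|_x\le r(x)+\eta,\qquad\text{for all }x\in\mathcal F.\tag{8}$$

*Proof.* Let $f(q)=\min_{r'\in A}q\cdot r'$, so that $f(q)\le q\cdot r$. The left side of Eq. (8) is convex and continuous in $(\sigma,c)$. By the minimax theorem, it suffices to find for each $q\in Q$ a pair $(\sigma,c)$ with

$$\sum_xq(x)\big[c(x)+\kappa|\theta(\sigma,c)|_x\big]\le f(q)+\eta.\tag{9}$$

Suppose first that the features are hard. Let $r'$ attain $f(q)$, and let $\sigma=\sigma^*_{r'}$. Write the largest and smallest values of $V_\sigma$ on $I_x$ as $c(x)\pm h(x)$, so that $|\theta(\sigma,c)|_x=h(x)$. By Prop. 3(a),

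$$c(x)+h(x)\le r'(x)+\alpha e,\qquad 2h(x)\le\max_{i\in I_x}t_{r'}(i).$$

Apply Prop. 3(b) to the belief that places mass $q(x)$ on a maximizer of $t_{r'}$ over $I_x$. This gives $\sum_xq(x)h(x)\le e$. The left side of Eq. (9) is thus at most $f(q)+\alpha e+(\kappa-1)e\le f(q)+\eta$.

Suppose next that the features are soft. Let $\gamma=\sqrt{\kappa Ke/(2H)}\in(0,1]$ and $q'(x)=(1-\gamma)q(x)+\gamma/K$. Let $c\in A$ attain $f(q')$, and let $\sigma=\sigma^*_c$. For any state $i$, consider the belief that places mass $\gamma/K$ on $i$ and additional mass $q'(x)-\gamma\phi_{ix}/K\ge0$ on each $i_x$. Its feature belief is $q'$. Prop. 3 therefore gives $0\le t_c(i)\le2eK/\gamma$, and

$$|\theta(\sigma,c)\cdot s_i|=|\alpha e-t_c(i)|\le2eK/\gamma,\qquad\text{for all }i.$$

Since $|(q-q')\cdot r'|\le2H\gamma$ for all $r'\in\mathcal R$, we also have $q\cdot c\le f(q)+4H\gamma$. The left side of Eq. (9) is thus at most

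$$f(q)+4H\gamma+2\kappa Ke/\gamma=f(q)+8H\gamma\le f(q)+\eta.\qquad∎$$

### 3.3 A Method with Polynomial Sample Size

The following is our main result.

**Proposition 5.** *Let $\delta,\omega\in(0,1)$. The method below uses a number of trials that is bounded by a polynomial in $K$, $|U|$, $|Z|$, $H$, $1/\delta$, and $\ln(1/\omega)$. With probability at least $1-\omega$, it returns a controller $\pi$ such that*

$$J_\pi(b_0)-J^*(b_0)\le\delta+\begin{cases}5\sqrt{K|U||Z|}\;H\epsilon&\text{for hard features,}\\[2pt] 18\,(K^3|U||Z|)^{1/4}H^{3/2}\sqrt\epsilon&\text{for soft features.}\end{cases}$$

The method plans optimistically, measures an average Bellman error, and refines its description of the problem if this error is large. This pattern, with a volume argument to bound the number of refinements, is familiar from [JKA+17]. What we refine here is a Euclidean approximation $\|\theta\|_{\Sigma_x}=(\theta^\top\Sigma_x\theta)^{1/2}$ of the unknown seminorm $|\theta|_x$. The update resembles Khachiyan's rounding step [Kha96], but it adds a whole ellipsoid at once.

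We use the parameters

$$\kappa=2\sqrt m,\qquad\rho=\lceil200\,\kappa^2KH^4/\delta^2\rceil,\qquad\lambda=\frac\Delta\Lambda,\qquad\beta=\frac\Delta K,\qquad\zeta=\frac{\lambda\beta}{4S\sqrt m},$$

$$\bar k=1+\lceil4Km\ln(4S/\lambda)\rceil,\qquad M=\big\lceil8(S\Lambda m/\zeta)^2\ln(6Km^2\bar k/\omega)\big\rceil,$$

and the scalar $\eta$ of Prop. 4. If the features are soft and $\kappa K\epsilon>H/2$, the asserted bound exceeds $H$, and we return any controller. Otherwise the hypothesis of Prop. 4 holds, since $\kappa K\Delta\le1$.

We start with $\Sigma_x=(\lambda^2/4)I$ for all $x$, and repeat the following round at most $\bar k$ times.

1. *Plan.* Say that $(r,\sigma)$ passes if, for some $c\in[0,2H]^K$,
$$c(x)+\kappa\|\theta(\sigma,c)\|_{\Sigma_x}\le r(x)+\eta+\kappa\Delta,\qquad\text{for all }x.\tag{10}$$
Compute the largest self-generating set $\mathcal N$. For each $r\in\mathcal N$, select $(\sigma_r,c_r)$ that satisfies Eq. (10) with $\sigma_r$ over $\mathcal N$, and put $\theta_r=\theta(\sigma_r,c_r)$.

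2. *Simulate.* Run $M$ trials of this controller. Let $i_l$, $\hat s_l$, and $\theta_l$ be the values of $i$, $\hat s$, and $\theta_r$ in trial $l$. Compute
$$Y_x=\frac1M\sum_{l=1}^M\phi_{i_lx}\,\hat s_l\theta_l^\top,\qquad w_x=\beta+\frac1M\sum_{l=1}^M\phi_{i_lx}\|\theta_l\|_{\Sigma_x}.$$
If $\operatorname{tr}Y_x\le\kappa w_x$ for all $x$, stop and return the controller.

3. *Update.* Otherwise, select $x$ with $\operatorname{tr}Y_x>\kappa w_x$, and let
$$C=\frac1M\sum_{l=1}^M\phi_{i_lx}\frac{\theta_l\theta_l^\top}{\|\theta_l\|_{\Sigma_x}}+\frac\beta m\Sigma_x^{-1},\qquad\Sigma'=\frac1{w_x}Y_xC^{-1}Y_x^\top.$$
Replace $\Sigma_x$ by $\big(m\Sigma_x+\Sigma'+(\lambda^2/4)I\big)/(m+1)$.

If $\mathcal N$ is empty or the rounds are exhausted, we return any controller.

For the analysis, we call a symmetric matrix $\Sigma$ *valid* for $x$ if

$$\Sigma\succeq(\lambda^2/4)I,\qquad\|v\|_\Sigma\le|v|_x+\lambda|v|\quad\text{for all }v\in\Re^m.$$

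The valid matrices form a convex set that contains the initial matrix. They satisfy $\Sigma\preceq4S^2I$, since $|v|_x\le S|v|$ and $\lambda\le S$.

Let $\tilde Y_x$ be the matrix $Y_x$ with $\hat s_l$ replaced by $s_{i_l}$. We call a round *accurate* if, for all $x$,

$$\|Y_x-\tilde Y_x\|_F\le\zeta,\qquad\|Y_x-E\{Y_x\}\|_F\le\zeta,\qquad|w_x-E\{w_x\}|\le\zeta.\tag{11}$$

Here $\|\cdot\|_F$ is the Frobenius norm, and the expected values are conditional on the earlier rounds.

**Proposition 6.** *Suppose that $\Sigma_x$ is valid and is updated in an accurate round. Then it remains valid, and its determinant grows by a factor of at least $5/3$.*

*Proof.* We omit the subscript $x$ from $\Sigma$, $Y$, $\tilde Y$, and $w$. For every $v$,

$$\|v\|_{\Sigma'}=\max\big\{v^\top Yy\ \big|\ w\,y^\top Cy\le1\big\}.$$

Let $y$ be feasible in this maximization. By the definition of $|v|_x$ and the Cauchy–Schwarz inequality,

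$$v^\top\tilde Yy=\frac1M\sum_l\phi_{i_lx}(v\cdot s_{i_l})(\theta_l\cdot y)\le\frac{|v|_x}M\sum_l\phi_{i_lx}|\theta_l\cdot y|\le|v|_x\big(w\,y^\top Cy\big)^{1/2}\le|v|_x.$$

Moreover, $w\ge\beta$ and $C\succeq\beta I/(4mS^2)$, so $|y|\le2S\sqrt m/\beta$. By Eq. (11),

$$v^\top(Y-\tilde Y)y\le\zeta|v||y|\le\lambda|v|/2.$$

Thus $\|v\|_{\Sigma'}\le|v|_x+\lambda|v|/2$. It follows that $\Sigma'+(\lambda^2/4)I$ is valid, and by convexity so is the updated matrix.

Next, note that $\operatorname{tr}(\Sigma C)=w$. Hence

$$\kappa w<\operatorname{tr}Y\le\|\Sigma^{-1/2}YC^{-1/2}\|_F\,\|C^{1/2}\Sigma^{1/2}\|_F=w\big(\operatorname{tr}(\Sigma^{-1}\Sigma')\big)^{1/2},$$

so $\operatorname{tr}(\Sigma^{-1}\Sigma')>\kappa^2=4m$. For positive semidefinite $G$, we have $\det(I+G)\ge1+\operatorname{tr}G$. The determinant therefore grows by a factor of at least

$$(1+1/m)^{-m}\det\big(I+\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}/m\big)\ge\tfrac13(1+4).\qquad∎$$

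*Proof of Prop. 5.* The method uses at most $\bar kM$ trials, which is polynomial in the stated quantities.

Consider a round that starts with valid matrices. The differences in Eq. (11) have at most $3Km^2$ scalar entries in total. Each entry is an average of $M$ independent variables with mean zero and absolute value at most $2S\Lambda$. By Hoeffding's inequality and the choice of $M$, all entries are at most $\zeta/m$ in absolute value, except with probability $\omega/\bar k$. In that case the round is accurate. By Prop. 6 and induction, with probability at least $1-\omega$ all rounds are accurate and all matrices are valid. We assume this from now on.

The determinant of a valid matrix lies between $(\lambda^2/4)^m$ and $(4S^2)^m$. Since $\ln(5/3)>1/2$, each $\Sigma_x$ is updated at most $4m\ln(4S/\lambda)$ times.

Validity and Eq. (7) give $\|\theta(\sigma,c)\|_{\Sigma_x}\le|\theta(\sigma,c)|_x+\Delta$. By Prop. 4, the set $A$ is then self-generating in every round. Hence $A\subset\mathcal N$, the method stops in Step 2 within $\bar k$ rounds, and

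$$\Phi(b_0)\cdot r_0\le W_A(b_0)\le J^*(b_0)+e.\tag{12}$$

By Eqs. (7) and (10), every node $r$ and state $i$ satisfy

$$V_{\sigma_r}(i)-\phi_i\cdot r\le\sum_x\phi_{ix}\big(\theta_r\cdot s_i-\kappa\|\theta_r\|_{\Sigma_x}\big)+\eta+\kappa\Delta.$$

Under $\nu$, the term of index $x$ has mean $\operatorname{tr}E\{Y_x\}-\kappa E\{w_x\}+\kappa\beta$. In the last round, the stopping condition and Eq. (11) bound this mean by $\sqrt m\,\zeta+\kappa\zeta+\kappa\beta\le2\kappa\beta$. Since $K\beta=\Delta$, Eqs. (4) and (12) yield

$$J_\pi(b_0)-J^*(b_0)\le e+H\eta+3\kappa H\Delta.$$

For hard features, the right side is at most $(\kappa+1)H\epsilon+5\kappa H\Delta$. For soft features, it is at most

$$2\epsilon+6H\sqrt{2\kappa KH\epsilon}+10\kappa H\sqrt{KH\Delta}.$$

In both cases the last term is at most $\delta$, because $\Delta\le\delta^2/(100\kappa^2KH^3)$. The stated constants follow from $m\le3K|U||Z|$ and $\epsilon\le H$. ∎

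The planning step and the controller have size exponential in $K$, as does a grid on $Q$. Neither depends on $n$, and both are polynomial in the other parameters for fixed $K$.

### 3.4 A Method That Attains the Bound of Prop. 3

If we can afford to visit the nodes individually, no safety factor is needed.

**Proposition 7.** *Let $\delta,\omega\in(0,1)$. There is a method that, with probability at least $1-\omega$, returns a controller with loss at most $H\bar\epsilon+\delta$ at $b_0$. Its number of trials is at most $(12H^2/\delta)^{2K}$ times a polynomial in $K$, $|U|$, $|Z|$, $H$, $1/\delta$, and $\ln(1/\omega)$.*

*Proof.* Let $\rho=\lceil10H^2/\delta\rceil$. We keep a list $\mathcal S\subset\Re^m$, initially empty. A pair $(r,\sigma)$ passes if $\theta(\sigma,r)\cdot s\le\alpha e+\Delta$ for all $s\in\mathcal S$.

In each round, we compute the largest self-generating set $\mathcal N$. For each $r\in\mathcal N$, we select a passing rule over $\mathcal N$ for which $\theta_r=\theta(\sigma,r)$ has least Euclidean norm. We then run $\lceil4H|\mathcal R|M_0/\Delta\rceil$ trials, with $M_0$ specified below. Call $r$ *frequent* if it is the last node of at least $M_0$ trials, and let $\bar s_r$ be the average of $\hat s$ over the first $M_0$ of these. If $\theta_r\cdot\bar s_r>\alpha e+2\Delta$ for some frequent $r$, we add this $\bar s_r$ to $\mathcal S$. Otherwise we stop.

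We first bound the number of rounds. The list grows and $\mathcal N$ shrinks, so the convex set of passing vectors of each node shrinks. Suppose that $r$ causes an addition and survives, with new vector $\theta_r'$. Then $|\theta_r'-\theta_r|\ge\Delta/S$. Since $\theta_r$ has least norm in a convex set that contains $\theta_r'$,

$$|\theta_r'|^2\ge|\theta_r|^2+(\Delta/S)^2.$$

The norms never decrease and are at most $\Lambda$. Hence there are at most $1+|\mathcal R|\big(1+(S\Lambda/\Delta)^2\big)$ rounds.

By the Hoeffding and Chernoff bounds and a union bound, a polynomial value of $M_0$ ensures that, with probability at least $1-\omega$, the following hold in every round:

- Every frequent $r$ satisfies $\big|\bar s_r-E_\nu\{s_i\mid r\}\big|\le\Delta/\Lambda$.
- Every $r$ with $\nu(r)\ge\Delta/(2H|\mathcal R|)$ is frequent.

Each element of $\mathcal S$ is then within $\Delta/\Lambda$ of the convex hull of the signatures. By Prop. 3(a), the set $A$ is self-generating in every round, so Eq. (12) holds.

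In the last round, $E_\nu\{\theta_r\cdot s_i\mid r\}\le\alpha e+3\Delta$ for every frequent $r$. The other nodes have total probability at most $\Delta/(2H)$, and $\theta_r\cdot s_i\le2H$ always. By Eq. (4), the loss is at most

$$e+H(\alpha e+4\Delta)=H\bar\epsilon+5H\Delta\le H\bar\epsilon+\delta.$$

Finally, the number of trials is $|\mathcal R|^2$ times a polynomial, and $|\mathcal R|\le(12H^2/\delta)^K$. ∎

## 4 Lower Bounds on the Loss

We now show that the gap between Props. 5 and 7 is unavoidable. For this purpose we give the learner more power. It knows a family that contains the true POMDP, may simulate a transition from any state, and sees all states during training. It may return any policy.

**Proposition 8.** *Let $L\ge1$ be an integer, let $\epsilon\in(0,1/2]$, and let $H\ge4L$. In each of the two cases below, there is a family of POMDP with $\epsilon$-sufficient features, $|U|\le6$, and $|Z|=3$. Every method that simulates at most $2^{L-1}$ transitions on average, on each member, has on some member an expected loss at $b_0$ as follows.*

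*(a) The features are hard, $K\le10L^2/\epsilon^2$, and the loss is at least*
$$\frac H{192L}\ \ge\ \frac{\sqrt K\,H\epsilon}{610L^2}.$$

*(b) The features are soft, $K\le136L^2$, and the loss is at least $H\sqrt\epsilon/(68L)$.*

A square-root amplification of the approximation error is known for linear features in problems with observed states [DKWY20, LSW20]. Like those results, ours uses many nearly orthogonal vectors. The additional difficulty is that Eq. (1) must hold for all beliefs.

*Proof.* **The code.** Arithmetic on bits is modulo 2. Let $N=\lceil L/\epsilon^2\rceil$. There are linear forms $\ell_a(y)=\sum_{t=1}^L\ell_{at}y_t$ on $\{0,1\}^L$, $a=1,\dots,N$, such that

$$\chi(y):=\frac1N\sum_{a=1}^N(-1)^{\ell_a(y)}\in[-2\epsilon,2\epsilon],\qquad\text{for all }y\ne0.\tag{13}$$

This is a small-bias set [NN93]. By Hoeffding's inequality, random forms violate Eq. (13) with probability at most $2^{L+1}\exp(-2L)<1$. Both families are indexed by an unknown function $\xi:\{0,1\}^L\to\{0,1\}$.

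**Construction for (a).** A state is $(t,a,v,y)$, with phase $t\in\{0,\dots,2L+1\}$, index $a\in\{1,\dots,N\}$, bit $v$, and word $y\in\{0,1\}^L$. Its feature is $(t,a,v)$, so $K=2(2L+2)N\le10L^2/\epsilon^2$. A control is a pair of bits $(u',u'')$. Under $b_0$, the index is uniform and all other components are zero.

On entering phase $t$, the observation is $\#$ if $t=0$, is $y_t$ if $1\le t\le L$, and is $0$ otherwise. The phase advances cyclically. The transition from phase $t$ has the following further effects.

1. If $t<L$, then $y_{t+1}$ is replaced by a fair bit, and $\ell_{a,t+1}y_{t+1}$ is added to $v$.
2. If $t=L$, then with probability $1/2$ nothing else changes. Otherwise, $a$ is redrawn uniformly. The bit $v$ is then replaced by a fair bit if $u'=\xi(y)$, and by $\ell_a(y)+1$ if $u'\ne\xi(y)$.
3. If $L<t\le2L$, then $\ell_{a,t-L}\,u''$ is added to $v$.
4. If $t=2L+1$, the cost $v$ is incurred, and the state is redrawn from $b_0$.

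There are no other costs. Let $\hat y$ be the word formed by the controls $u''$ in Step 3.

Define a *reference problem*, in which the replacement in Step 2 is always a fair bit. There, the joint law of the cost, observation, and next feature depends only on the control and the current feature. Its optimal cost $J^0(b)$ therefore depends only on $\Phi(b)$.

The observations reveal nothing about the randomness in Step 2. Given $y$, $u'$, and $\hat y$, the expected cost of a cycle thus exceeds its reference value by

$$\tfrac14\,\chi(y+\hat y)\,\mathbf 1\{u'\ne\xi(y)\}.\tag{14}$$

For a cycle that starts from $b_0$, the reference value is $\frac12-\frac14\chi(y+\hat y)$. Such a cycle therefore costs at least $1/4$ in both problems, with equality for $\hat y=y$ and $u'=\xi(y)$. In the actual problem, it costs exactly $1/2$ if $u'\ne\xi(y)$. In particular, $J^*(b_0)=J^0(b_0)$.

We now verify Eq. (1). Let $b$ be arbitrary. The time of the first $\#$ does not depend on the controls, and the belief after it is $b_0$. So only the first, possibly incomplete, cycle matters when we compare $J^*(b)$ and $J^0(b)$. If this cycle starts after phase $L$, its cost is the same in both problems.

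By Eq. (13) and $\chi(0)=1$, the quantity (14) is always at least $-\epsilon/2$. Hence $J^*(b)\ge J^0(b)-\epsilon/2$.

Conversely, take an optimal reference policy that is a deterministic function of the observations. At each stage, set $u'=\xi(\hat y)$, where $\hat y$ is the word of controls $u''$ that the policy would apply in the next $L$ stages if it observed only zeros. This leaves the reference cost unchanged. If the current phase is $L$, this word is the one actually applied. The quantity (14) then vanishes for $y=\hat y$, and is at most $\epsilon/2$ otherwise. Hence $|J^*-J^0|\le\epsilon/2$, which proves Eq. (1).

**The learning argument.** Let $\xi$ be uniformly random. We may assume that simulating a transition from a state with word $y$ reveals $\xi(y)$. It reveals nothing else about $\xi$.

When the returned policy is run, its observations do not depend on $\xi$, and the word of each cycle is uniform and independent of the training. With probability at least $1/2$, this word is *new*, i.e., it was never simulated. For a new word, $\xi(y)$ is a fair bit that is independent of $u'$. Each cycle therefore contributes an expected excess cost of at least $\frac12\cdot\frac12\cdot\frac14=\frac1{16}$.

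The cycle length $P=2L+2$ satisfies $P\le4L\le H$. Thus the discount factors at the ends of the cycles sum to

$$\frac{\alpha^{P-1}}{1-\alpha^P}\ge\frac H{3P}\ge\frac H{12L}.\tag{15}$$

The loss, averaged over $\xi$, is at least $H/(192L)$. Since $\sqrt K\epsilon\le\sqrt{10}\,L$, part (a) follows.

**Construction for (b).** Take $N=16L$ forms with $|\chi(y)|\le1/2$ for $y\ne0$, and let $\gamma=\sqrt{\epsilon/8}$. We modify the preceding problem in three ways.

First, we add an index $a=0$ with $\ell_0=0$. Then $K=2P(N+1)\le136L^2$.

Second, we add *starred* states $(t,*,y)$, where $t\le L$ and $y_{t+1}=\dots=y_L=0$. The aggregation probabilities of such a state are uniform over the features $(t,a,\ell_a(y))$, $a=1,\dots,N$. In Step 1, a starred state only draws $y_{t+1}$. The belief $b_0$ is now concentrated on $(0,*,0)$.

Third, we let $u'\in\{0,1,\mathrm{skip}\}$ and replace Step 2 by the following.

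- If $u'=\mathrm{skip}$, a cost $\gamma$ is incurred and $(a,v)$ becomes $(0,0)$.
- If $u'\neq\mathrm{skip}$ and the state is starred, then $a$ is drawn uniformly from $\{1,\dots,N\}$ and $v$ becomes $\ell_a(y)$. A penalty $2\gamma$ is incurred if $u'\ne\xi(y)$.
- In the remaining case, only the phase changes.

These two costs are multiplied by $\alpha^{L+1}$, so that we may count them at the end of the cycle.

The reference problem now omits the penalty. There, a starred state behaves like the uniform mixture of the states $(t,a,\ell_a(y),y)$, so $J^0(b)$ again depends only on $\Phi(b)$. Clearly $J^*\ge J^0$ and $J^*(b_0)=J^0(b_0)=0$.

Given $b$, take an optimal deterministic reference policy. Whenever it does not skip, set $u'=\xi(\hat y)$ as before. In the first cycle, condition on an observation history at which it does not skip, and on the phase being $L$. Skipping at this history would change no observation, and would have no effect in the other phases. By optimality, the conditional probability that the cycle ends with $v=1$ is therefore at most $\gamma$.

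A starred state with $y\ne\hat y$ ends with $v=1$ with probability $(1-\chi(y+\hat y))/2\ge1/4$. Such states thus have conditional probability at most $4\gamma$, and only they are penalized. Playing optimally after the first $\#$, we obtain

$$0\le J^*-J^0\le8\gamma^2=\epsilon,$$

which proves Eq. (1).

Finally, on a new word, both skipping and guessing cost at least $\gamma$ on average. By the learning argument and Eq. (15), the average loss is at least $\gamma H/(24L)\ge H\sqrt\epsilon/(68L)$. ∎

Prop. 8 has three consequences.

- Consider any method with polynomial sample size, and let $H$ be large compared with $\ln(1/\epsilon)$. Part (a) then applies with $L=O(\ln(KH))$. So the factor $\sqrt K\,H$ in Prop. 5 is optimal up to $O(\ln^2(KH))$.
- In part (a), take $H=4L$ and $\epsilon=1/(400L)$. This shows that the guarantee of Prop. 7 requires $2^{\Omega(K^{1/4})}$ transitions.
- In part (b), take $H=4L$ and $\delta=\epsilon=L^{-c}$, with $c$ a large constant, and let $L\to\infty$. This shows that, for soft features, no method with polynomial sample size guarantees a loss of $\mathrm{poly}(K,H)\,\epsilon^{\tau}+\delta$ with $\tau>1/2$.

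## 5 Conclusion

The condition behind the aggregation bound of [LHB25] is enough to remove the number of unobservable states from both control and learning. It yields a controller that needs no belief estimator, and whose loss is of order $\epsilon/(1-\alpha)$. A near-optimal controller can also be learned from polynomially many trajectories. The price is a factor $\sqrt K$ for hard features and a square root of $\epsilon$ for soft features, and both are necessary.

We have not shown that the factor $\sqrt{|U||Z|}$ is necessary, and we have not optimized the degree of the sample bound. Our planning step enumerates a grid, so a practical implementation would need a more economical substitute.
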